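# Sharp Lower Bounds for Discounted Approximations When the Risk-Sensitive Optimality Equation Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-sensitive average cost Markov control processes on a denumerable state space, with compact action sets and near-monotone cost. Hernández-Hernández and Marcus approximated the least average cost of such a process by the values of discounted games, and obtained a dynamic programming inequality. We prove that, if the corresponding equation has no solution, then the error of this approximation exceeds $(1-\beta)\log(1/(1-\beta))$ for all discount factors $\beta$ close to 1, and obeys a more precise series condition. Irreducible Doeblin chains show that this condition cannot be improved. When the number of states with cost at most $L$ is polynomially bounded in $L$, the lower bound gains a second term along a sequence of discount factors, and we find its best constant.

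**Key Words.** Risk-sensitive control, Vanishing discount, Optimality equation, Near-monotone cost, Rate of convergence.

**AMS Classification.** 90C40 (93E20, 60J10).

## 1. Introduction

This paper asks when the vanishing discount method yields an optimality equation for a risk-sensitive control problem, and not just an inequality. The setting is that of Hernández-Hernández and Marcus [HM2]: denumerable state space, near-monotone cost, and no irreducibility or stability hypothesis. They introduced a discounted game with value $V_\beta$ and recovered from it, as $\beta\to1$, the least average cost $\rho^*$ and a possibly extended solution of the dynamic programming inequality (DPI). Their theorem gives neither the dynamic programming equation (DPE) nor a rate of convergence. We show that these two questions are linked, and we determine the threshold.

The inequality has since been obtained for irreducible models with norm-like cost [BM] and on Borel spaces [J], [CS]. The equation is known under strong recurrence or mixing assumptions [HM1], [DS], and under Lyapunov conditions that dominate the cost [BP], [CW]; see the survey [BB]. Cavazos-Cadena [C1], [C2] showed that the inequality can be strict even for communicating Doeblin models with bounded cost. Convergence of the discounted approximations in finite models is treated in [CH]. We know of no earlier result that determines how fast they can converge when the equation fails.

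Write the error as
$$\rho^*-(1-\beta)\inf_xV_\beta(x)=(1-\beta)D(\beta),\qquad\text{and put}\quad \ell:=\log\frac1{1-\beta}.$$
If $D$ is bounded, dominated convergence turns the DPI into the DPE. Under the assumptions of [HM2] much less is needed. We prove that, if the DPE has no solution, then
$$\sum_{k\ge1}\ \sup_{2^{-k-1}<1-\beta\le2^{-k}}\frac{e^{-D(\beta)}}{1-\beta}<\infty \tag{1.1}$$
(Theorem 4.1). Conversely, every nonnegative function that satisfies (1.1) bounds $D$ from above, near $\beta=1$, in some irreducible Doeblin chain whose DPE has no solution (Theorem 5.2). For instance, a bound $D\le\ell+\log\ell+O(1)$ guarantees a solution, while $D\le\ell+(1+\delta)\log\ell$ does not, for any $\delta>0$.

A prescribed growth of the cost moves the threshold. If at most $(\nu+o(1))L^d$ states admit a cost at most $L$, and the DPE has no solution, then
$$\limsup_{\beta\to1}\frac{D(\beta)-\ell}{\ell^{1/(d+1)}}\ \ge\ \kappa(d,\nu):=\frac{d+1}{d}\Big(\frac{d+1}{\nu}\Big)^{1/(d+1)} \tag{1.2}$$
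(Theorem 4.2), and the constant is attained. For costs $c(x,a)\ge\alpha x$ on $\{0,1,\dots\}$, the threshold for $D$ is thus $\ell+2\sqrt{2\alpha\ell}$.

Several classical ideas enter the proofs. Failure of the DPE is a controlled form of $R$-transience in the sense of Vere-Jones [V], and we use a twisted kernel, as in [BaM]. The weights behind (1.1) are modeled on Pólya's proof of Carleman's inequality [HLP]. The perturbation step behind (1.2) is a version of Khas'minskii's lemma [K].

Section 2 sets out the model. Section 3 contains the estimates, Section 4 the lower bounds, and Section 5 the examples.

## 2. Preliminaries

*The Control Model.* Let $S=\{0,1,\dots\}$. At state $x$ an action $a$ is selected from a nonempty subset $A(x)$ of a Borel space, a cost $c(x,a)\in[0,\infty)$ is paid, and the next state has law $\pi(\cdot|x,a)$. The risk-sensitive average cost of a policy $\delta$ is
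$$J(x,\delta)=\limsup_{n\to\infty}\frac1n\log E_x^\delta\exp\sum_{t=0}^{n-1}c(x_t,a_t),$$
and $J(x)=\inf_\delta J(x,\delta)$. Other positive risk factors are covered by rescaling $c$. The following hypotheses, taken from [HM2], are in force in Sections 2–4.

**Assumption A.1.** Each $A(x)$ is compact, and $c(x,\cdot)$ and $\pi(y|x,\cdot)$ are lower semicontinuous on it.

**Assumption A.2.**

(a) For some stationary policy $\bar f$, the function $J(\cdot,\bar f)$ is a finite constant $\rho$.

(b) $\liminf_{x\to\infty}\min_{a\in A(x)}c(x,a)>\rho$.

For $\psi:S\to[0,\infty]$ let
$$T\psi(x)=\min_{a\in A(x)}\Big\{c(x,a)+\log\sum_y\pi(y|x,a)e^{\psi(y)}\Big\},$$
with $0\cdot\infty=0$. For $\beta\in(0,1)$ let $V_\beta$ be the increasing limit of the functions $\psi_0=0$, $\psi_{n+1}=T(\beta\psi_n)$. By Lemma A in the Appendix,
$$V_\beta=T(\beta V_\beta).\tag{2.1}$$
This function is identified in [HM2, Lemma 3.2] as the upper value of a discounted game with relative entropy penalty. We use only the description just given. Put
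$$\varepsilon=1-\beta,\qquad \ell=\log(1/\varepsilon),\qquad m_\beta=\inf_xV_\beta(x),\qquad W_\beta=V_\beta-m_\beta .$$
Induction on $n$ gives a comparison principle: for $\lambda\ge0$ and $W:S\to[0,\infty]$,
$$TW\le\lambda+W\quad\Longrightarrow\quad V_\beta\le\lambda/\varepsilon+W.\tag{2.2}$$

The next lemma collects what we need from [HM2]. We include a short proof.

**Lemma 2.1.**

(a) *$V_\beta$ is finite, $\rho^*:=\lim_{\beta\to1}\varepsilon m_\beta$ exists, and $D(\beta):=\rho^*/\varepsilon-m_\beta\ge0$.*

(b) *There are a finite set $K$ and $r>1$ such that $e^{c(x,a)-\rho^*}\ge r$ for all $x\notin K$ and $a\in A(x)$.*

(c) *If $\beta_j\to1$ and $W_{\beta_j}\to W$ pointwise in $[0,\infty]$, then $W$ vanishes somewhere and $TW\le\rho^*+W$.*

*Proof.* Choose $\rho<\lambda<\lambda'<\liminf_x\min_ac(x,a)$, and let $K=\{x:\min_ac(x,a)\le\lambda'\}$. The function
$$u(x)=\sum_{n\ge0}E_x^{\bar f}\exp\sum_{t<n}(c(x_t,a_t)-\lambda)$$
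is finite, $u\ge1$, and $T\log u\le\lambda+\log u$. By (2.2), $V_\beta$ is finite and $\limsup\varepsilon m_\beta\le\lambda$. Outside $K$ we have $V_\beta\ge\lambda'+\beta m_\beta$, so $m_\beta$ is attained in $K$ when $\beta$ is close to 1.

Equation (2.1) reads $\varepsilon m_\beta+W_\beta=T(\beta W_\beta)$. Suppose that $\varepsilon m_\beta\to\lambda_0$ and $W_\beta\to W$ along a sequence $\beta\to1$. Then $W$ vanishes at a point of $K$, and $TW\le\lambda_0+W$ by Lemma A. Since $[0,\infty]^S$ is compact and metrizable, we may take $\lambda_0=\liminf\varepsilon m_\beta$. Now (2.2) gives $\varepsilon m_\beta\le\lambda_0$ for all $\beta$. All the assertions follow, with $r=e^{\lambda'-\lambda}$. □

By [HM2, Theorem 4.1 and its proof], $\rho^*=\min_xJ(x)$. A *solution of the DPI* is a function $W:S\to[0,\infty]$, not identically infinite, with $TW\le\rho^*+W$. It is a *solution of the DPE* if
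$$TW(x)=\rho^*+W(x)\qquad\text{for every }x\in S.$$

**Remark 2.2.** Infinite values are allowed, as in [HM2]. The set $\{W<\infty\}$ is closed under any stationary policy that attains the minimum in $TW$. Hence all solutions are finite if every stationary policy is irreducible.

## 3. Estimates for the Discounted Game

Given a stationary policy $f$, write
$$c_f(x)=c(x,f(x)),\qquad Q(x,y)=e^{c_f(x)-\rho^*}\pi(y|x,f(x)),\qquad M_n=\exp\sum_{t<n}(c_f(x_t)-\rho^*).$$
Let $\tau=\min\{n\ge1:x_n\in K\}$, and define
$$h=h_\beta:=e^{V_\beta-\rho^*/\varepsilon}=e^{W_\beta-D(\beta)}.$$
By (2.1) and (2.2), for every $f$ and every solution $W$ of the DPI,
$$h\le Q(h^\beta),\qquad e^{-D(\beta)}\le h\le e^W.\tag{3.1}$$

**Lemma 3.1.** *Let $W=\log u$ solve the DPI, let $f$ attain the minimum in $TW$, and let $z$ be a state with $w:=Qu(z)<\infty$. Write $E=E^f_z$ and $b_n=E[M_n;\tau\ge n]$. Then*

(a) *$E[M_nu(x_n)]\le w$ for $n\ge1$, and $E[M_\tau u(x_\tau);\tau<\infty]\le w$;*

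(b) *$\sum_{n\ge1}b_n<\infty$;*

(c) *for all $\alpha>0$ and $\beta\ge1/2$,*
$$h(z)\le e^\alpha E[M_\tau h(x_\tau);\tau<\infty]+2e^\alpha\varepsilon\sum_{n\ge1}b_n\,e^{-n\varepsilon}\min(1,n\varepsilon)^{\alpha/2}.$$

*Proof.* (a) Since $Qu\le u$, the sequence $M_nu(x_n)$, $n\ge1$, is a nonnegative supermartingale whose first term has mean $w$.

(b) Since $u\ge1$, part (a) gives $b_n\le w$ and $\sum_nE[M_n;\tau=n]\le w$. On $\{\tau>n\}$, with $n\ge1$, we have $M_{n+1}\ge rM_n$. Therefore
$$b_n\le E[M_n;\tau=n]+b_{n+1}/r.$$
Summing over $n\le N$ yields $(1-1/r)\sum_{n\le N}b_n\le w+w/r$.

(c) By concavity,
$$s^\beta\le\beta p^{-\varepsilon}s+\varepsilon p^\beta\qquad(s\ge0,\ p>0).\tag{3.2}$$
At time $n$ we use $p_n=\min(1,n\varepsilon)^\alpha$. Put $X_n=E[M_nh(x_n);\tau>n]$ and $Y_n=E[M_nh(x_n);\tau=n]$, so that $X_0=h(z)$. From (3.1), (3.2) and the Markov property,
$$X_{n-1}\le E[M_nh(x_n)^\beta;\tau\ge n]\le\beta p_n^{-\varepsilon}(X_n+Y_n)+\varepsilon p_n^\beta b_n.$$
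With $\omega_n=\prod_{i=1}^n\beta p_i^{-\varepsilon}$, iteration gives
$$h(z)\le\omega_NX_N+\sum_{n=1}^N\omega_nY_n+\varepsilon\sum_{n=1}^N\omega_{n-1}p_n^\beta b_n.$$
We have $\omega_n\le e^\alpha\beta^n$, because
$$\varepsilon\sum_{1\le i\le1/\varepsilon}\log\frac1{i\varepsilon}\le\int_0^1\log\frac1t\,dt=1.$$
Also $X_N\le w$ by (3.1) and (a), so $\omega_NX_N\to0$. Finally, $\beta^{n-1}\le2e^{-n\varepsilon}$ and $p_n^\beta\le p_n^{1/2}$. □

The next two lemmas are needed only for (1.2).

**Lemma 3.2.** *If the DPE has no solution, then there are a stationary policy $f$ and a state $z$ such that $\sum_{n\ge0}Q^n1(z)<\infty$.*

*Proof.* For $g:S\to[1,\infty]$ let $Fg=\exp(T\log g-\rho^*)$. For $s\in[1/r,1)$ let $R_s$ be the increasing limit of the iterates of $g\mapsto1+sFg$, started at 1. Then $R_s=1+sFR_s$, and $R_s$ is nondecreasing in $s$. By induction,
$$R_s\le e^W/(1-s)\quad\text{for every solution $W$ of the DPI.}\tag{3.3}$$
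In particular $\mu_s:=\inf R_s<\infty$. Outside $K$ we have $R_s\ge1+sr\mu_s\ge1+\mu_s$, so the infimum is attained in $K$.

Suppose that $\mu_s\to\infty$ as $s\to1$. Along a sequence, $R_s/\mu_s$ converges pointwise to a function $u$ with $\min u=1$, and $Fu\le u$ by Lemma A. Thus $\log u$ solves the DPI. By hypothesis, $w:=Fu(z)<u(z)$ for some $z$. Apply Lemma 3.1 to $u$ and $z$, and iterate $R_s\le1+sQR_s$ up to time $\tau\wedge N$. By (3.3),
$$R_s(z)\le1+\sum_{n\ge1}b_n+E[M_\tau R_s(x_\tau);\tau<\infty]+\frac{s^Nw}{1-s}.$$
On $\{\tau<\infty\}$ the state $x_\tau$ lies almost surely in the finite set $K\cap\{u<\infty\}$. Let $N\to\infty$, divide by $\mu_s$, and let $s\to1$ along the sequence. We obtain $u(z)\le w$, a contradiction.

Hence $\mu_s$ is bounded, and $R=\lim_{s\to1}R_s$ is finite at some $z\in K$. Lemma A gives $R\ge1+FR$. For a policy attaining the minimum in $FR$, iteration yields $\sum_nQ^n1\le R$. □

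Fix $f$ and $z$ as in Lemma 3.2. Let $U=\sum_{n\ge0}Q^n1$ and $S_0=\{U<\infty\}$. Since $U=1+QU$, the set $S_0$ is closed under $f$, and $\log U$ solves the DPI. To each $y\in S_0$ we attach the time scale
$$g(y)=\sum_{n\ge0}Q^n(y,y)\in[1,U(y)].$$

**Lemma 3.3.** *Let $\beta\in(0,1)$ and $\theta=e^{\varepsilon D(\beta)}$. Let $B\subset S_0$ be a finite set with*
$$(\theta-1)\sum_{y\in B}g(y)\le\tfrac12.\tag{3.4}$$
*Then, with $C_1=\rho^*+\log(4U(z))$, some $y\in S_0\setminus B$ satisfies*
$$c_f(y)+(\log g(y)-\ell)^+\le D(\beta)-\ell+C_1.$$

*Proof.* All functions and matrices are restricted to $S_0$. For a nonnegative matrix $P$ write $G_P=\sum_{n\ge0}P^n$. Let $Q_2$ be obtained from $Q$ by multiplying the rows in $B$ by $\theta$. Let $Q_1$ be obtained from $Q_2$ by multiplying the remaining rows by $\beta$. Thus $Q\le Q_2$ and $Q_1\le Q_2$.

Put $v=h^\beta$. By (3.1), $e^{-D(\beta)}\le v\le U$ and $h\le Qv$. On $B$ we use $v\le\theta h$, and off $B$ we use $v\le\beta h+\varepsilon$. This gives
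$$v\le Q_1v+\varepsilon1_{B^c}.\tag{3.5}$$

The twisted matrix $Q(x,y)U(y)/U(x)$ is substochastic, so each column of its Green matrix is largest on the diagonal. That is, $G_Q(x,y)U(y)\le U(x)g(y)$. By (3.4), the function
$$Z=U+2(\theta-1)G_Q(1_BU)$$
therefore satisfies $U\le Z\le2U$. Moreover $QZ=Z-1-2(\theta-1)1_BU$. Since $QZ\le2U$, it follows that
$$Q_2Z\le Z-1,\qquad Q_1Z\le Z-\varepsilon1_{B^c}Z.$$
Iterating these inequalities,
$$G_{Q_2}1\le2U,\qquad\varepsilon\,G_{Q_1}(1_{B^c}Z)\le Z.\tag{3.6}$$
As $Z$ is bounded on $B$, (3.6) shows that $G_{Q_1}Z$ is finite. Hence $Q_1^nv\le Q_1^nZ\to0$, and (3.5) gives
$$e^{-D(\beta)}\le v(z)\le\varepsilon\sum_{y\notin B}G_{Q_1}(z,y).\tag{3.7}$$

The ratio $G_P(z,y)/G_P(y,y)$ is the total weight of the paths from $z$ stopped at their first visit to $y$, so it is nondecreasing in $P$. For $y\notin B$, (3.6) gives $G_{Q_1}(y,y)\le1/\varepsilon$, while $G_{Q_2}(y,y)\ge g(y)$. Consequently,
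$$G_{Q_1}(z,y)\le G_{Q_2}(z,y)\min\Big(1,\frac1{\varepsilon g(y)}\Big),\qquad y\notin B.$$
Also,
$$\sum_yG_{Q_2}(z,y)e^{c_f(y)-\rho^*}=G_{Q_2}Q1(z)\le G_{Q_2}Q_21(z)\le2U(z).$$
Inserting these two bounds in (3.7), we get
$$e^{\ell-D(\beta)}\le2e^{\rho^*}U(z)\sup_{y\notin B}\ e^{-c_f(y)}\min\Big(1,\frac1{\varepsilon g(y)}\Big).$$
Choose $y$ achieving at least half of the supremum, and take logarithms. □

## 4. Lower Bounds and the Optimality Equation

We now prove the main results. Let $I_k=\{\beta:2^{-k-1}<1-\beta\le2^{-k}\}$. For any function $\Phi:(0,1)\to[0,\infty]$ define
$$\Sigma(\Phi)=\sum_{k\ge1}\ \sup_{\beta\in I_k}\frac{e^{-\Phi(\beta)}}{1-\beta}.$$
Every term is finite, so convergence depends only on the behavior of $\Phi$ near 1. Call a sequence $\{\beta_j\}$ *lacunary* if $\varepsilon_{j+1}\le\varepsilon_j/2$ for all $j$, where $\varepsilon_j=1-\beta_j$.

**Theorem 4.1.** *Let Assumptions A.1 and A.2 hold.*

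(a) *Suppose that $\{\beta_j\}$ is lacunary, that $W_{\beta_j}\to W$ pointwise, and that*
$$\sum_j\frac{e^{-D(\beta_j)}}{1-\beta_j}=\infty.\tag{4.1}$$
*Then $W$ solves the DPE.*

(b) *If $\Sigma(D)=\infty$, then some pointwise limit point of $W_\beta$, as $\beta\to1$, solves the DPE.*

(c) *If the DPE has no solution, then $\Sigma(D)<\infty$. In particular,*
$$\lim_{\beta\to1}\,[D(\beta)-\ell]=\infty,\qquad\limsup_{\beta\to1}\,[D(\beta)-\ell-\log\ell]=\infty.$$

*Proof.* (a) By Lemma 2.1, $W=\log u$ solves the DPI. Suppose that the inequality is strict at $z$. In the notation of Lemma 3.1 this means $w<u(z)$, where $u(z)$ may be infinite. Choose $\alpha,\eta>0$ with $e^{2\alpha}w+\eta<u(z)$. For all large $j$,
$$e^{W_{\beta_j}(z)}\ge e^{2\alpha}w+\eta,\qquad e^{W_{\beta_j}}\le e^\alpha u\ \text{ on }K.$$
Multiply the inequality of Lemma 3.1(c) by $e^{D(\beta_j)}$. By Lemma 3.1(a), the first term on the right is then at most $e^{2\alpha}w$. Hence, for large $j$,
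$$\frac{e^{-D(\beta_j)}}{\varepsilon_j}\le\frac{2e^\alpha}{\eta}\sum_{n\ge1}b_n\,e^{-n\varepsilon_j}\min(1,n\varepsilon_j)^{\alpha/2}.\tag{4.2}$$
For each $n$, split the indices $j$ according to whether $n\varepsilon_j\le1$. Lacunarity gives
$$\sum_je^{-n\varepsilon_j}\min(1,n\varepsilon_j)^{\alpha/2}\le\sum_{i\ge0}2^{-i\alpha/2}+\sum_{i\ge0}e^{-2^i},$$
and the right side is finite and independent of $n$. Since $\sum b_n<\infty$, summing (4.2) over $j$ contradicts (4.1).

(b) In each $I_k$ choose a point achieving at least half of the supremum. The points with even $k$ form a lacunary sequence, as do those with odd $k$. One of these two sequences, say $\{\beta_j\}$, satisfies (4.1).

Give the index $j$ the weight $e^{-D(\beta_j)}/\varepsilon_j$. By compactness of $[0,\infty]^S$, there is a $W$ such that, for every neighborhood $O$ of $W$, the set $\{j:W_{\beta_j}\in O\}$ has infinite weight. Take a decreasing base $O_1,O_2,\dots$ of neighborhoods of $W$. Select successive finite blocks of indices, the $i$th having weight at least 1 and satisfying $W_{\beta_j}\in O_i$. The resulting subsequence meets the hypotheses of (a).

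(c) The first assertion follows from (b). The terms of $\Sigma(D)$ then tend to zero, which gives $D-\ell\to\infty$. The last assertion holds because $\sum1/k=\infty$. □

For the second result, let $N(L)$ be the number of states $x$ with $\min_ac(x,a)\le L$.

**Theorem 4.2.** *Let Assumptions A.1 and A.2 hold, and suppose that $\limsup_{L\to\infty}N(L)/L^d\le\nu$, where $d,\nu\in(0,\infty)$. If the DPE has no solution, then* (1.2) *holds.*

*Proof.* Put $\sigma=1/(d+1)$. Suppose that $D(\beta)\le\ell+\kappa\ell^\sigma$ for all large $\ell$, where $\kappa>0$. It suffices to prove that $\kappa'\ge\kappa(d,\nu)$ for every $\kappa'>\kappa$.

We apply Lemma 3.3 with
$$B=\{y\in S_0:\ c_f(y)\le\ell,\ \ g(y)\le e^\ell\ell^{-d-2}\}.$$
For large $\ell$ we have $D(\beta)\le2\ell$, $\theta-1\le4\varepsilon\ell$ and $|B|\le2\nu\ell^d$. The left side of (3.4) is then at most $8\nu/\ell$. So, for every large $\ell$, there is a state $y(\ell)\in S_0\setminus B$ with
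$$c_f(y(\ell))+(\log g(y(\ell))-\ell)^+\le\kappa\ell^\sigma+C_1.\tag{4.3}$$
The right side is less than $\ell$ for large $\ell$. Since $y(\ell)\notin B$, it follows that
$$\log g(y(\ell))>\ell-(d+2)\log\ell.\tag{4.4}$$

Choose $\ell_1\ge1$ so large that, for $\ell\ge\ell_1$, both (4.3) and (4.4) hold, and
$$\kappa'\ell^\sigma\le\ell,\qquad(\kappa'-\kappa)\ell^\sigma\ge C_1+(d+2)\log(2\ell).$$
Define recursively
$$y_i=y(\ell_i),\qquad\ell_{i+1}=\ell_i+\kappa'\ell_i^\sigma-c_f(y_i).\tag{4.5}$$
By (4.3),
$$\ell_{i+1}-\ell_i\ge(\log g(y_i)-\ell_i)^++(d+2)\log(2\ell_i).$$
Thus $\ell_i<\ell_{i+1}\le2\ell_i$, and (4.4) gives
$$\log g(y_i)\le\ell_{i+1}-(d+2)\log\ell_{i+1}<\log g(y_{i+1}).$$
The states $y_i$ are therefore distinct. If $L$ is the $k$th smallest of $c_f(y_1),\dots,c_f(y_n)$, then $N(L)\ge k$. So $L\ge(1-o(1))(k/\nu)^{1/d}$ as $k\to\infty$, uniformly in $n$. Hence
$$\sum_{i\le n}c_f(y_i)\ge(1-o(1))\frac d{d+1}\,\nu^{-1/d}n^{1+1/d}.$$

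Let $b=\limsup_n\ell_n/n^{1+1/d}$. This number is finite, because concavity and (4.5) give $\ell_{i+1}^{1-\sigma}-\ell_i^{1-\sigma}\le\kappa'$. Sum (4.5) over $i\le n$, divide by $n^{1+1/d}$, and take the upper limit:
$$b\le\frac d{d+1}\big(\kappa'b^\sigma-\nu^{-1/d}\big).$$
This forces $b>0$ and
$$\kappa'\ge b^{-\sigma}\Big(\frac{d+1}d\,b+\nu^{-1/d}\Big).\tag{4.6}$$
The right side is smallest at $b_0=\nu^{-1/d}/(d+1)$, where it equals $\kappa(d,\nu)$. □

## 5. Sharpness of the Bounds

The examples have a single action. By a *star* we mean an irreducible chain on $S$ in which a state $n\ge1$ can move only to itself or to 0.

**Lemma 5.1.** *For $n\ge1$ let $c_n\ge2$, $t_n\ge1$ and $p_n>0$, with $\sup t_n=\infty$ and $\sum_np_nt_ne^{c_n}\le1$. Put $q_n=e^{1-c_n-1/t_n}$, and consider the star with costs $c(0)=0$, $c(n)=c_n$ and transitions*
$$\pi(n|0)=p_n,\quad\pi(0|0)=1-\sum_np_n,\quad\pi(n|n)=q_n,\quad\pi(0|n)=1-q_n.$$
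*Then $\pi(0|x)\ge1-1/e$ for all $x$, Assumptions A.1 and A.2 hold with $\rho=\rho^*=1$, and*
$$D(\beta)\le1+\log\frac1{p_n}+\frac1{\varepsilon t_n}\qquad\text{for all }n\text{ and }\beta.\tag{5.1}$$
*The DPE has no solution, even if $\rho^*$ is replaced by another constant.*

*Proof.* The bound on $\pi(0|x)$ follows from $q_n\le1/e$ and $\sum p_n\le e^{-2}$. Define
$$u(0)=1,\qquad u(n)=\frac{e^{c_n-1}(1-q_n)}{1-e^{-1/t_n}}.$$
Then $1\le u(n)\le t_ne^{c_n}$. We have $T\log u=1+\log u$ at each $n\ge1$, and $T\log u(0)\le\log2<1$. Thus $J\le1$, and $\varepsilon m_\beta\le1$ by (2.2). The paths that go to $n$ and stay there give $J\ge1-1/t_n$. Hence $J\equiv1$, and the assumptions hold.

For $n\ge1$ we have $V_\beta(n)\ge2+\beta m_\beta\ge m_\beta+1$, so $m_\beta=V_\beta(0)$. Keeping one term of the sum in (2.1), at $n$ and at 0, gives
$$\varepsilon V_\beta(n)\ge1-1/t_n,\qquad V_\beta(0)\ge\log p_n+\beta V_\beta(n).\tag{5.2}$$
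These inequalities imply $\rho^*=1$ and (5.1).

Suppose that $TW=\lambda+W$ with $W\not\equiv\infty$, and let $v=e^W$. By irreducibility, $v$ is finite. The equation at $n$ reads
$$(e^{\lambda-1}-e^{-1/t_n})v(n)=e^{c_n-1}(1-q_n)v(0).$$
The right side is positive and $\sup t_n=\infty$, so $\lambda\ge1$ and $v(n)\le u(n)v(0)$. The equation at 0 now gives $e\,v(0)\le2v(0)$, which is impossible. □

**Theorem 5.2.**

(a) *Let $\Phi:(0,1)\to[0,\infty]$ be any function with $\Sigma(\Phi)<\infty$. Then some star as in Lemma 5.1 has $D(\beta)\le\Phi(\beta)$ for all $\beta$ close to 1. Its cost can be chosen to take only the values 0 and 2, or to tend to infinity.*

(b) *For all $d,\nu\in(0,\infty)$, some star as in Lemma 5.1 has $N(L)/L^d\to\nu$ and satisfies* (1.2) *with equality.*

Together with Theorem 4.1, part (a) shows that *the bound $D\le\Phi$ near 1 guarantees a solution of the DPE in all models satisfying A.1 and A.2 if and only if $\Sigma(\Phi)=\infty$.* The criterion stays the same if one adds irreducibility, the Doeblin condition, and either a bounded or a norm-like cost.

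*Proof.* (a) The numbers $s_k=2^{-k}+\sup_{\beta\in I_k}e^{-\Phi(\beta)}/\varepsilon$ are positive and summable. Take $c_k\equiv2$, or let $c_k\ge2$ tend to infinity so slowly that $\sum s_ke^{c_k}<\infty$. Choose $k_0\ge1$ with $2e^2\sum_{k\ge k_0}s_ke^{c_k}\le1$. Label the nonzero states by $k\ge k_0$, and put
$$t_k=2^{k+1},\qquad p_k=e^22^{-k}s_k.$$
Lemma 5.1 applies. For $\beta\in I_k$, $k\ge k_0$, we have $\varepsilon t_k>1$ and $p_k\ge e^{2-\Phi(\beta)}$. So (5.1) gives $D(\beta)\le\Phi(\beta)$.

(b) With $\sigma$ and $b_0$ as in the proof of Theorem 4.2, take
$$c_n=2+(n/\nu)^{1/d},\qquad\log t_n=b_0n^{1+1/d},\qquad p_n=\frac{e^{-c_n}}{2n^2t_n}.$$
Lemma 5.1 applies, and $N(L)/L^d\to\nu$. If $\log t_{n-1}<\ell\le\log t_n$, then $\varepsilon t_n\ge1$, and (5.1) gives
$$D(\beta)-\ell\le\log\frac{t_n}{t_{n-1}}+c_n+O(\log n)=\Big(\frac{d+1}d\,b_0+\nu^{-1/d}+o(1)\Big)n^{1/d}.$$
In this range $\ell^\sigma=(1+o(1))b_0^\sigma n^{1/d}$. The upper limit in (1.2) is therefore at most the right side of (4.6) at $b_0$, which is $\kappa(d,\nu)$. Theorem 4.2 gives equality. □

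In an individual model, $\Sigma(D)=\infty$ is not always necessary for solvability. To see this, adjoin an isolated absorbing state of cost 1 to a star from Lemma 5.1. This leaves $D$ unchanged, yet the function equal to 0 at the new state and to $\infty$ elsewhere solves the DPE. For stars with bounded cost, however, the test is exact.

**Proposition 5.3.** *In a star with bounded cost that satisfies Assumption A.2, the DPE has a solution if and only if $\Sigma(D)=\infty$.*

*Proof.* By Theorem 4.1, only necessity remains. A solution yields a finite positive $u$ with $Qu=u$, which we scale so that $u(0)=1$. For $n\ge1$ it follows that $Q(n,n)<1$ and
$$u(n)=Q(n,0)t_n,\qquad\text{where now }t_n:=1/(1-Q(n,n)).$$
There is a $C\ge1$ with $1/C\le Q(n,0)\le C$ for all $n\ge1$. Indeed, the cost is bounded, each $Q(n,0)$ is positive, and $Q(n,0)\ge r-1$ outside $K$.

Take $\varepsilon=2^{-j}$, and put $v=h^\beta$ and $k_j=v(0)$. Here $h=Qv$, so $h(n)\ge k_j/C$ for $n\ge1$. Also $k_j\le e^{\varepsilon D(\beta)}h(0)\le e^{\rho^*}h(0)$. Thus $e^{-D(\beta)}=\inf h$ is at least a fixed positive multiple of $k_j$, and it suffices to prove $\sum_j2^jk_j=\infty$. We may assume that $k_j<\varepsilon/C$ for all large $j$, since otherwise this is clear. For such $j$,
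$$\sum_nQ(0,n)v(n)=k_j^{1/\beta}<k_j=k_j\sum_nQ(0,n)u(n).\tag{5.3}$$

If $t_n<2^j$, then $v(n)\ge k_ju(n)$. This is clear when $v(n)\ge1$, because $k_ju(n)<1$. When $v(n)<1$, it follows from
$$v(n)\ge h(n)=Q(n,n)v(n)+Q(n,0)k_j.$$
If $t_n\ge2^j$, then $h(n)\ge\beta h(n)^\beta$, so $v(n)\ge\beta^{\beta/\varepsilon}\ge1/e$.

Let $H_j=\sum_{n:\,t_n\ge2^j}Q(0,n)u(n)$, which decreases to 0. Remove from both sides of (5.3) the terms with $n=0$ or $t_n<2^j$. This gives
$$k_jH_j>\frac1e\sum_{2^j\le t_n<2^{j+1}}Q(0,n)\ge\frac{H_j-H_{j+1}}{eC\,2^{j+1}}.$$
In particular $H_j>0$. For every $i$,
$$\sum_{j\ge i}\frac{H_j-H_{j+1}}{H_j}\ge\frac1{H_i}\sum_{j\ge i}(H_j-H_{j+1})=1.$$
So $\sum_j(H_j-H_{j+1})/H_j$ diverges, and hence so does $\sum_j2^jk_j$. □

**Remark 5.4.** The logarithmic allowance depends on the strict inequality in Assumption A.2(b). Take the star of Lemma 5.1, but with $c_n=1$, $p_n=2^{-n}$ and $t_n\uparrow\infty$. Then $u\equiv1$ and $J\equiv1=\lim_xc(x)$. The last paragraph of the proof of that lemma again excludes any solution of the DPE.

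Since $V_\beta\le1/\varepsilon$ and $V_\beta(n)\ge1+\beta\min\{V_\beta(n),V_\beta(0)\}$, we still have $m_\beta=V_\beta(0)$. So (5.2) and (5.1) remain valid, with $\rho^*=1$. Hence
$$D(\beta)\le2+n\log2\qquad\text{for }t_{n-1}<1/\varepsilon\le t_n.$$
By letting $t_n$ grow fast enough, we make $D$ eventually smaller than any prescribed function that tends to infinity as $\beta\to1$. This example also satisfies the condition $\sup_\beta W_\beta(x)<\infty$ of [J], since (5.2) gives $W_\beta(n)\le1+n\log2$.

## Appendix

The following standard consequence of Assumption A.1 was used in passing to limits.

**Lemma A.** *For $\psi:S\to[0,\infty]$ the minimum defining $T\psi(x)$ is attained. If $\psi_n:S\to[0,\infty]$ converge pointwise to $\psi$, then $T\psi\le\liminf_nT\psi_n$. If $\psi_n\uparrow\psi$, then $T\psi_n\uparrow T\psi$.*

*Proof.* If $a_n\to a$ in $A(x)$, then lower semicontinuity and Fatou's lemma give
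$$e^{c(x,a)}\sum_y\pi(y|x,a)e^{\psi(y)}\le\liminf_n\,e^{c(x,a_n)}\sum_y\pi(y|x,a_n)e^{\psi_n(y)}.$$
Taking $\psi_n=\psi$ and using compactness shows that the minimum is attained. For the second claim, pass to a subsequence that realizes $\liminf_nT\psi_n(x)$ and along which the minimizers converge. The third claim follows from the second and the monotonicity of $T$. □
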